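\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Exact Asymptotic Limits of Data-Driven Kalman Filtering\\ for Unknown Linear Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies how well the Kalman filter of a linear Gaussian system can be learned from $N$ input-output trajectories of length $\tau$ with noisy initial states. The system matrices and all noise covariances are unknown. The system is observable, and it is controllable from its process noise. Hu et al.\ bounded the gap between the learned and the optimal error covariance at an inverse square-root rate, under a rank condition that needs at least as many outputs as states. We drop that condition and determine the optimal asymptotic gap among time-invariant linear filters, for online operation under a stabilizing linear controller. If the state matrix is nonsingular, we construct a filter whose gap, multiplied by $N$, converges in distribution to an explicit random matrix as $N,\tau\to\infty$. This limit is locally minimax optimal, even among methods that collect data under feedback. In the same case we give a finite-sample bound with optimal dependence on $N$, $\tau$, the excitation levels and the confidence level. If the state matrix is singular, systems with different Kalman filters generate the same data. We find the resulting error floor exactly and give a method that attains it.
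\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} Kalman filter \cite{kalman} is the minimum mean-square estimator of the state of a linear Gaussian system. Its design needs the system matrices and the noise covariances, and in many applications both must be obtained from experiments. When the state has a physical meaning, input-output records are not enough, because they leave the state coordinates undetermined. A practical remedy is to start each experiment near a prescribed state. This article determines how closely a filter learned from such experiments can approach the Kalman filter.

\subsection{Related Works}
The closest work is that of Hu, Lyu, Duan, Shi and Shi \cite{hu}, whose data model we adopt. Their filter combines least-squares identification with the autocovariance least-squares (ALS) method \cite{odelson,rajamani}. Their main result \cite[Theorem~3]{hu} states that, for large $N$ and with probability at least $1-\delta$, its steady error covariance $P^m_\infty$ and the optimal one $P_\infty$ satisfy
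\begin{equation}\label{eq:old}
\|P^m_\infty-P_\infty\|\le \mathcal O\Big(\sqrt{\tfrac{\log(1/\delta)}{N}}\Big)+\mathcal O\Big(\tfrac{\log(1/\delta)}{N}\Big)+\mathcal O\Big(\tfrac1{\sqrt{\tau_1}}\Big).
\end{equation}
Here $\tau_1\le\tau$ counts steady-state innovation samples. The ALS matrix must have full column rank, and an unstable plant needs further experiments under stabilizing static output feedback. Earlier, Duan et al.\ \cite{duan} obtained a gap $\mathcal O(N^{-1/2})$ with known noise covariances. A bound of the same order was recently shown for moving horizon estimation \cite{mhe}. Ye et al.\ \cite{ye} proved that online state estimation from outputs alone has linear regret, and obtained square-root regret with occasional measurements of the state.

Other studies identify the system only up to a change of coordinates. Tsiamis et al.\ \cite{tsiamis} bound the distance between a learned predictor and the Kalman predictor. Multiple trajectories give parameter errors $\mathcal O(N^{-1/2})$ for partially observed systems that need not be stable \cite{zheng,xin}. For observed states, Tu et al.\ \cite{tu} show that every sample counts once there are enough trajectories. Asymptotically efficient adaptive filters are known for scalar hidden autoregressions \cite{kutoyants}, and local minimax lower bounds are known for LQG control \cite{lee}. It is well understood in this literature that the excess cost is quadratic in the parameter error, and we do not claim that observation.

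For known dynamics, Mehra \cite{mehra} already noted that the gain may be identifiable when the noise covariances are not. Conditions for uniqueness of the ALS estimate are given in \cite{rajamani}.

\subsection{Motivations}
Three questions remain after \eqref{eq:old}.
\begin{enumerate}
\item The ALS rank condition fails whenever there are fewer outputs than states (Remark~\ref{rem:als}). For which systems can the filter be learned at all?
\item When it can be learned, what is the smallest achievable gap, including its constant? Can feedback during data collection reduce it?
\item When it cannot be learned, how large is the unavoidable loss?
\end{enumerate}

\subsection{Contributions}
We treat all observable systems that are controllable from the process noise. The order is known and the covariance of the initial-state error is unknown. Optimality refers to time-invariant linear filters that run under a stabilizing linear controller.
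\begin{enumerate}
\item For a nonsingular state matrix $A$ and enough data, we bound the gap by a constant times
\[
\frac{\log(1/\delta)}{N}\Big(\frac1{\sigma_x^2}+\frac1\tau+\frac1{\tau\sigma_u^2}\Big),
\]
where $\sigma_x$ and $\sigma_u$ are the excitation levels. No rank condition, steady-state data or feedback experiment is needed (\textbf{Theorem~\ref{th:upper}}). This order is optimal when the online signals have a nonsingular spectrum (\textbf{Theorem~\ref{th:lower}}).
\item Our main result replaces \eqref{eq:old} by an exact law. For nonsingular $A$, fixed excitation levels and $N,\tau\to\infty$, our efficient data-driven Kalman filter (EDKF) satisfies
\[
N\sigma_x^2\,(P^m_\infty-P_\infty)\ \Rightarrow\ \Omega^{1/2}\Gamma\Sigma_\star\Gamma^\top\Omega^{1/2},
\]
with $\Gamma$ standard Gaussian and $\Omega,\Sigma_\star$ explicit. No method does better in the local minimax sense, whatever inputs it applies in the experiments (\textbf{Theorem~\ref{th:main}}).
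\item The filter can be learned consistently if and only if $A$ is nonsingular. For singular $A$ we find the exact error floor and attain it (\textbf{Theorem~\ref{th:floor}}).
\end{enumerate}

Section~\ref{s2} states the problem, Section~\ref{s3} constructs the filter, and Section~\ref{s4} analyzes it. Section~\ref{s5} gives examples and Section~\ref{s6} concludes. The proofs are in the Appendix.

\textit{Notations:} The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\dagger$ and $\otimes$ stand for the spectral norm, the Frobenius norm, the pseudoinverse and the Kronecker product. Vertical stacking is written $[X;Y]$, and $\by_{[a,b]}=[y_a;\dots;y_b]$. Blocks are numbered from $0$, and $[X]_{a:b,\,a':b'}$ selects block rows and block columns. A standard Gaussian matrix has independent $\cN(0,1)$ entries. Convergence in distribution is written $\Rightarrow$, and $O_p,o_p$ denote orders in probability. The constant $c\ge2$ may change from line to line. It never depends on $N,\tau,\sigma_x,\sigma_u,\delta$ or on the window lengths $h,\ell$. Throughout, $\delta\in(0,1/8]$ and $\lambda=\log(1/\delta)$.

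\section{Problem Formulation}\label{s2}
\subsection{System Model}
The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=Cx_k+\nu_k,
\end{equation}
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, and $n,m,p\ge1$ are known. The noises $\omega_k\sim\cN(0,Q)$ and $\nu_k\sim\cN(0,R)$ are white and mutually independent.

\begin{assumption}\label{a1}
$Q\succeq0$, $R\succ0$, $(A,C)$ is observable, and $(A,Q^{1/2})$ is controllable.
\end{assumption}

Under this assumption \cite{am}, the Riccati recursion converges from every positive semidefinite initial value to a solution $P\succ0$ of
\[
P=APA^\top+Q-LSL^\top,\qquad S=CPC^\top+R,\quad K=PC^\top S^{-1},\quad L=AK,
\]
and $F=A-LC$ is Schur stable. The steady Kalman filter is
\begin{equation}\label{eq:kf}
z_k=y_k-Cs_k,\qquad s_{k+1}=As_k+Bu_k+Lz_k,\qquad \hat x_{k|k}=s_k+Kz_k,\qquad s_0=0.
\end{equation}
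Its steady error covariance is $P_\infty=P-KSK^\top$.

\subsection{Data Collection}
As in \cite{hu}, there are $N$ independent experiments. Experiment $i$ has a known set point $\hat x_{i,0}\sim\cN(0,\sigma_x^2I)$. It starts at $\hat x_{i,0}+\Delta x_{i,0}$, where $\Delta x_{i,0}\sim\cN(0,\Pi_0)$ is not observed. Inputs $u_{i,k}\sim\cN(0,\sigma_u^2I)$ are applied for $0\le k<\tau$, and $\by^i_{[0,\tau]}$ is recorded. Set points, initial errors, inputs and noises are all independent. Put $\hat X_0=[\hat x_{1,0},\dots,\hat x_{N,0}]$.

\begin{assumption}\label{a2}
The length $\tau$ is at least $n$.
\end{assumption}

The unknown parameter is $\theta=(A,B,C,Q,R,\Pi_0)$ with $\Pi_0\succeq0$. Let $\Theta$ be the set of parameters that satisfy Assumption~\ref{a1}, and let $\Theta_*=\{\theta\in\Theta:\det A\ne0\}$. In the coordinates $Vx$, the parameter becomes
\[
\theta^V=(VAV^{-1},\,VB,\,CV^{-1},\,VQV^\top,\,R,\,V\Pi_0V^\top).
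\]

On a window of length $\ell$,
\begin{equation}\label{eq:stack}
\by_{[k,k+\ell]}=G_\ell x_k+\cT_\ell\bu_{[k,k+\ell-1]}+\boldsymbol e_k .
\end{equation}
Here $G_\ell=[C;CA;\dots;CA^\ell]$, and $[\cT_\ell]_{ij}$ equals $CA^{i-j-1}B$ for $i>j$ and zero otherwise. The vector $\boldsymbol e_k$ is a linear function of the noises in the window. Denote its covariance by $\Sigma_\ell(0)\succeq I\otimes R$, and set $\Sigma_\ell(\Pi)=G_\ell\Pi G_\ell^\top+\Sigma_\ell(0)$. For $i\ge j$,
\[
[\Sigma_\ell(\Pi)]_{ij}=CA^{i-j}\Big(A^j\Pi (A^j)^\top+\sum_{q<j}A^qQ(A^q)^\top\Big)C^\top+\mathbf 1_{i=j}R .
\]
Define
\begin{equation}\label{eq:circ}
R_\circ=C\Pi C^\top+R,\qquad D_\circ=A\Pi C^\top,\qquad Q_\circ=A\Pi A^\top+Q-\Pi .
\end{equation}
Then $\Sigma=\Sigma_\ell(\Pi)$ satisfies, for $0\le i,j<\ell$,
\begin{equation}\label{eq:disp}
[\Sigma]_{00}=R_\circ,\qquad [\Sigma]_{i+1,0}=CA^iD_\circ,\qquad [\Sigma]_{i+1,j+1}-[\Sigma]_{ij}=CA^iQ_\circ(CA^j)^\top .
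\end{equation}

\subsection{Problem of Interest}
Let $\zeta_k=[y_k;u_{k-1}]$ be the online data, with $u_{-1}=0$. A \emph{filter} is a matrix sequence $H=(H_j)_{j\ge0}$ with $\|H\|_1=\sum_j\|H_j\|_F<\infty$. It returns $\hat x_{k|k}=(H*\zeta)_k=\sum_{j\le k}H_j\zeta_{k-j}$. Recursion \eqref{eq:kf} is the filter $H_\theta$ with coefficients
\begin{equation}\label{eq:imp}
H_{\theta,0}=[K,\ (I-KC)B],\qquad H_{\theta,j}=(I-KC)[F^{j-1}L,\ F^jB]\quad(j\ge1).
\end{equation}
In particular, $H_{\theta^V}=VH_\theta$.

The online run has fresh noises and an independent Gaussian initial state. We use one of two conditions on it.

\begin{assumption}\label{a3}
The online input $u_k$ is a function of $\by_{[0,k]}$ and an independent random seed, and $M=\sup_k\E\|\zeta_k\|^2<\infty$.
\end{assumption}

\begin{assumption}\label{a4}
The online input is generated from $y$ and an independent white Gaussian reference by a fixed, causal, finite-dimensional, linear time-invariant controller. The closed loop is Schur stable.
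\end{assumption}

Assumption~\ref{a4} implies Assumption~\ref{a3}, and it includes open-loop operation of a stable plant. A second-moment bound on the online run is also used in \cite{duan} and in the proof of \eqref{eq:old}. For a fixed filter $H$, define
\[
P^m_{k|k}=\E(\hat x_{k|k}-x_k)(\hat x_{k|k}-x_k)^\top,\qquad
\cE_\theta(H)=\limsup_{k\to\infty}\|P^m_{k|k}-P_\infty\| .
\]
We call $\cE_\theta(H)$ the \emph{gap}.

A \emph{learner} is a measurable, possibly randomized, map from the offline data to a filter $\hat H$. An \emph{adaptive learner} may also choose each offline input from the set points and the outputs seen so far. This covers closed-loop experiments, which are then counted in $N$. Our goal is a learner that makes the random variable $\cE_\theta(\hat H)$ as small as any adaptive learner can.

\section{Efficient Data-Driven Kalman Filter}\label{s3}
We first estimate the matrices in \eqref{eq:stack}. We then show how to obtain the gain without $Q$ and $R$, and finally assemble the algorithm.

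\subsection{System Model Identification}
Fix $n\le\ell\le\tau$. Put $b_*=\lfloor(\tau+1)/(\ell+1)\rfloor$ and $k_b=b(\ell+1)$ for $0\le b<b_*$. Let $Y_b$ and $U_b$ have $i$-th columns $\by^i_{[k_b,k_b+\ell]}$ and $\bu^i_{[k_b,k_b+\ell-1]}$. Following \cite{duan,hu}, set
\begin{equation}\label{eq:G}
\hat G_\ell=\text{the first $n$ columns of }\ Y_0[\hat X_0;U_0]^\dagger .
\end{equation}

In later windows the state may be very large. We therefore form linear combinations of the trajectories whose recent past is zero. This is a window-by-window version of the projections used in subspace identification \cite{vodm}. Let $d=n(p+m)$ and $\Phi_0=\hat X_0$. For $b\ge1$, let $\Phi_b\in\mathbb R^{d\times N}$ hold the outputs and inputs at times $k_b-n,\dots,k_b-1$. Choose $O_b\in\mathbb R^{N\times(N-d)}$, as a measurable function of $\Phi_b$, with $O_b^\top O_b=I$ and $\Phi_bO_b=0$. The matrices
\[
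\bar Y=[Y_0O_0,\dots,Y_{b_*-1}O_{b_*-1}],\qquad \bar U=[U_0O_0,\dots,U_{b_*-1}O_{b_*-1}]
\]
have $N_e=(N-d)b_*$ columns. Define
\begin{equation}\label{eq:TS}
\hat\cT_\ell=\bar Y\bar U^\dagger,\qquad \hat\Sigma_\ell=N_e^{-1}(\bar Y-\hat\cT_\ell\bar U)(\bar Y-\hat\cT_\ell\bar U)^\top .
\end{equation}

\begin{proposition}\label{p1}
For each compact $\Theta_0\subset\Theta$ there is a constant $c$ with the following property. Let $\theta\in\Theta_0$ and $n\le\ell\le\tau$. There is a random matrix $\hat\Pi\succeq0$ such that, if $N\ge c(\ell+\lambda)$, then with probability at least $1-\delta$,
\[
\hat\Pi\preceq cI,\qquad \|\hat G_\ell-G_\ell\|\le c^\ell\sqrt{\frac{\lambda}{N\sigma_x^2}},\qquad
\sigma_u\|\hat\cT_\ell-\cT_\ell\|+\|\hat\Sigma_\ell-\Sigma_\ell(\hat\Pi)\|\le c^\ell\sqrt{\frac\lambda{N\tau}} .
\]
\end{proposition}
\begin{proof}Appendix~\ref{ap:p1}.\end{proof}

The matrix $\hat\Pi$ is unknown, and the algorithm will not need it.

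\subsection{Guarantees for Estimation of the Gain without Noise Covariances}
A \emph{model} is a tuple $\mu=(A,C,\cB,R_\circ)$, where $\cB=[B,D_\circ,Q_\circ]$ and $Q_\circ,R_\circ$ are symmetric. It is \emph{solvable} if some symmetric $Z$ satisfies
\begin{equation}\label{eq:dare}
S=CZC^\top+R_\circ\succ0,\qquad L=(AZC^\top+D_\circ)S^{-1},\qquad Z=AZA^\top+Q_\circ-LSL^\top,
\end{equation}
with $A-LC$ Schur stable. If also $\det A\ne0$, let $H(\mu)$ be the filter \eqref{eq:kf} with this $L$ and with $K=A^{-1}L$. For $\theta\in\Theta$ and $\Pi\succeq0$, let $\mu(\theta,\Pi)$ be the model given by \eqref{eq:circ}. The next lemma is a form of the classical invariance of the Popov function \cite{ksh}.

\begin{lemma}\label{l1}
The solvable models form an open set, on which $(Z,L,S)$ is unique and smooth. Where $\det A\neq0$, the map $\mu\mapsto H(\mu)$ is continuously differentiable for the norm $\|\cdot\|_1$. Every $\mu(\theta,\Pi)$ is solvable, with $Z=P-\Pi$ and the true $L$ and $S$. Hence $H(\mu(\theta,\Pi))=H_\theta$ for all $\theta\in\Theta_*$ and $\Pi\succeq0$.
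\end{lemma}
\begin{proof}Appendix~\ref{ap:l12}.\end{proof}

Our use of long trajectories will determine $A$ and $C$ accurately only on the range of $\mathcal C(\mu)=[\cB,A\cB,\dots,A^{n-1}\cB]$, which may be a proper subspace. The following lemma shows that nothing more is needed. Write $\mu+\Delta$ for the model in which $[A;C]$ is replaced by $[A;C]+\Delta$.

\begin{lemma}\label{l2}
Let $\mu=\mu(\theta,\Pi)$, where $\theta$ ranges over a compact subset of $\Theta_*$ and $\Pi\succeq0$ ranges over a bounded set. For all $a,\epsilon>0$ there is $\beta>0$ such that, for every such $\mu$,
\[
0<t\le \beta,\quad\|\Delta\|\le a,\quad\|\Delta\,\mathcal C(\mu)\|\le \beta\quad\Longrightarrow\quad\|H(\mu+t\Delta)-H(\mu)\|_1\le\epsilon t .
\]
\end{lemma}
\begin{proof}Appendix~\ref{ap:l12}.\end{proof}

\subsection{The Efficient Data-Driven Kalman Filter}
Take $h<\ell$, a weight $W\in\mathbb R^{n\times(h+1)p}$, and a pair $(\cT,\Sigma)$ of window length $\ell$. For $0\le i<\ell$ and $0\le j<\ell-h$, define
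\begin{equation}\label{eq:XY}
\cY_i=\Big[\,[\cT]_{i+1,0},\ \ [\Sigma]_{i+1,0},\ \ \big([\Sigma]_{i+1,\,1:h+1}-[\Sigma]_{i,\,0:h}\big)W^\top\Big],\qquad
\cX_j=W[\cY_j;\dots;\cY_{j+h}].
\end{equation}
Suppose that $(\cT,\Sigma)=(\cT_\ell,\Sigma_\ell(\Pi))$ and that $V=WG_h$ is invertible. By \eqref{eq:disp}, $\cY_i=CA^i[B,D_\circ,Q_\circ V^\top]$. Therefore
\begin{equation}\label{eq:exact}
\cY_i=C'A'^i\cB',\qquad \cX_j=A'^j\cB',\qquad\text{where }(A',C',\cB',R_\circ)=\mu(\theta^V,V\Pi V^\top).
\end{equation}
Thus an error in $W$ only changes the state coordinates. We choose $W$ so that $V$ is as close to $I$ as the set points allow. Define
\begin{equation}\label{eq:Omega}
J_h=\sum_{k=0}^h(CF^k)^\top S^{-1}CF^k,\qquad \Omega_h(\Pi)=\Pi-P+J_h^{-1},\qquad \Omega=\Pi_0-P+J_\infty^{-1}.
\end{equation}
Since $(F,C)$ is observable, $J_h\succ0$ for $h\ge n-1$.

\begin{lemma}\label{l3}
Let $\theta\in\Theta$ and $h\ge n-1$. There is a matrix $W_h$ with $W_hG_h=I$ such that, for every $\Pi\succeq0$,
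\[
\Omega_h(\Pi)=\big(G_h^\top\Sigma_h(\Pi)^{-1}G_h\big)^{-1}=W_h\Sigma_h(\Pi)W_h^\top,\qquad W_h=\Omega_h(\Pi)G_h^\top\Sigma_h(\Pi)^{-1}.
\]
Moreover, $\Omega_h(\Pi_0)$ decreases to $\Omega$, locally uniformly in $\theta$, and $\Omega\succ0$.
\end{lemma}
\begin{proof}Appendix~\ref{ap:l34}.\end{proof}

That $W_h$ does not depend on $\Pi$ is an instance of a known invariance of generalized least squares \cite{rao}. It allows us to estimate $W_h$ from $\hat\Sigma_\ell$ although $\hat\Pi$ is unknown. Algorithm~\ref{alg} collects the steps. If a step is undefined, the zero filter is returned.

\begin{algorithm}[ht]
\caption{EDKF.}\label{alg}
\textbf{Input:} the set points, the offline inputs and outputs, and $n$.\quad\textbf{Output:} $\hat x_{k|k}$.

\textbf{1) Compute a first model.}
\begin{itemize}
\item Compute $\hat G_n,\hat\cT_n,\hat\Sigma_n$. Put $W^0=([\hat G_n]_{0:n-1})^\dagger$, $\hat A=W^0[\hat G_n]_{1:n}$ and $\hat C=[\hat G_n]_0$.
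\item Evaluate \eqref{eq:XY} at $(W^0,\hat\cT_n,\hat\Sigma_n)$ with $h=n-1$. Put $\hat\mu=(\hat A,\hat C,\cX_0,[\hat\Sigma_n]_{00})$.
\end{itemize}
\textbf{2) Refine the model.}
\begin{itemize}
\item Put $h=\max\{n,\lfloor\sqrt{\log\min(N,\tau)}\rfloor\}$ and $\ell=h+n+1$. If $\ell>\tau$, put $\tilde\mu=\hat\mu$ and go to 3).
\item Compute $\hat G_h,\hat\cT_\ell,\hat\Sigma_\ell$. With $\check\Sigma=[\hat\Sigma_\ell]_{0:h,\,0:h}$, put $\hat W=(\hat G_h^\top\check\Sigma^{-1}\hat G_h)^{-1}\hat G_h^\top\check\Sigma^{-1}$.
\item Evaluate \eqref{eq:XY} at $(\hat W,\hat\cT_\ell,\hat\Sigma_\ell)$. Let $[\tilde A;\tilde C]$ be the matrix $X$ that minimizes
\begin{equation}\label{eq:ridge}
\sum_{j=0}^{n-1}\big\|[\cX_{j+1};\cY_j]-X\cX_j\big\|_F^2+\tau^{-1/2}\big\|X-[\hat A;\hat C]\big\|_F^2 .
\end{equation}
\item Put $\tilde\mu=(\tilde A,\tilde C,\cX_0,[\hat\Sigma_\ell]_{00})$.
\end{itemize}
\textbf{3) Estimate the state.} Solve \eqref{eq:dare} for $\tilde\mu$ and run the filter $H(\tilde\mu)$ in the form \eqref{eq:kf}.
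\end{algorithm}

\section{Performance Analysis of EDKF}\label{s4}
We begin with finite-sample bounds, then derive the exact limit, and finally treat singular $A$. Assumption~\ref{a2} is in force throughout. The analysis rests on a standard consequence of the orthogonality principle.

\begin{lemma}\label{l4}
Let $\theta\in\Theta$ and let $H$ be a filter. Under Assumption~\ref{a3}, $\cE_\theta(H)\le M\|H-H_\theta\|_1^2$. Under Assumption~\ref{a4}, the limit $P^m_\infty=\lim_kP^m_{k|k}$ exists and
\[
P^m_\infty-P_\infty=\mathcal Q_\theta(H-H_\theta),\qquad\text{where }\ \mathcal Q_\theta(H)=\lim_{k\to\infty}\E\,(H*\zeta)_k(H*\zeta)_k^\top .
\]
\end{lemma}
\begin{proof}Appendix~\ref{ap:l34}.\end{proof}

\subsection{Finite-Sample Performance}
Put
\[
\varepsilon^2=\frac{\log(1/\delta)}N\Big(\frac1{\sigma_x^2}+\frac1\tau+\frac1{\tau\sigma_u^2}\Big).
\]

\begin{theorem}\label{th:upper}
For each compact $\Theta_0\subset\Theta_*$ there is a constant $c$ with the following property. Let $\theta\in\Theta_0$, $N\ge c\log(1/\delta)$ and $\varepsilon\le1/c$. With probability at least $1-\delta$, the first model of Algorithm~\ref{alg} satisfies
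\[
\cE_\theta(H(\hat\mu))\le cM\varepsilon^2
\]
for every online run that obeys Assumption~\ref{a3}.
\end{theorem}

\begin{theorem}\label{th:lower}
Let $\theta\in\Theta$ and let Assumption~\ref{a4} hold. Suppose that the steady spectral density of the online signal $(y,u)$ is positive definite at every frequency. There is a constant $c$, depending only on $\theta$ and the online controller, with the following property. If $\varepsilon\le1/c$, there is $\theta'\in\Theta$ with $\|\theta'-\theta\|\le c\varepsilon$ such that
\[
\max_{\vartheta\in\{\theta,\theta'\}}\Pb_\vartheta\big(\cE_\vartheta(\hat H)\ge\varepsilon^2/c\big)\ge\delta
\]
for every adaptive learner whose offline inputs satisfy $\E_\theta\sum_{i,k}\|u_{i,k}\|^2\le mN\tau\sigma_u^2$.
\end{theorem}
\begin{proof}Both theorems are proved in Appendix~\ref{ap:t12}.\end{proof}

Unlike \eqref{eq:old}, the bound of Theorem~\ref{th:upper} tends to zero when $\tau=n$ and $N\to\infty$. At a fixed confidence level, it also tends to zero when $N$ is fixed and $\sigma_x,\tau\to\infty$.

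\begin{remark}\label{rem:als}
The ALS rank condition can hold at an observable pair $(A,C)$ only if $\det A\ne0$ and $\operatorname{rank}C=n$; compare \cite{rajamani}. To see this, take a gain $K_f$ such that $\bar A=A-AK_fC$ is Schur stable. The ALS matrix maps $(Q,R)$ to $C\bar PC^\top+R$ and $C\bar A^{j-1}(\bar A\bar PC^\top-AK_fR)$, $j\ge1$, where
\[
\bar P=\bar A\bar P\bar A^\top+Q+AK_fRK_f^\top A^\top .
\]
Suppose that $Av=0$ or $Cv=0$ for some $v\neq0$. Then $X=vv^\top$ satisfies $AXC^\top=0$. The pair $(X-AXA^\top,-CXC^\top)$ gives $\bar P=X$ and is mapped to zero. This pair is nonzero, since otherwise $Cv=0$ and $Av=\pm v$. So $\Theta_*$ contains every system in $\Theta$ whose true matrices satisfy the rank condition, and it also contains systems with $p<n$.
\end{remark}

\subsection{Exact Asymptotic Performance}
Under Assumption~\ref{a4}, let $\Sigma_\star=\mathcal Q_\theta(H_\theta)$ be the steady covariance of the optimal estimate. With $\Omega$ from \eqref{eq:Omega} and an $n\times n$ standard Gaussian matrix $\Gamma$, define
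\[
\Lambda_\theta=\Omega^{1/2}\Gamma\,\Sigma_\star\Gamma^\top\Omega^{1/2},\qquad\text{so that }\ \E\Lambda_\theta=\tr(\Sigma_\star)\,\Omega .
\]

\begin{theorem}\label{th:main}
Let $\theta\in\Theta_*$, let Assumption~\ref{a4} hold at $\theta$, and fix $\sigma_x,\sigma_u>0$. Let $N\to\infty$ and $\tau=\tau_N$.
\begin{enumerate}
\item[(a)] Suppose that $\tau_N\to\infty$, at any speed, and that the true parameters $\theta_N\in\Theta$ converge to $\theta$. Then the EDKF satisfies
\[
N\sigma_x^2\,(P^m_\infty-P_\infty)\ \Rightarrow\ \Lambda_\theta .
\]
\item[(b)] Let $\rho_N\to0$ and $\sqrt N\rho_N\to\infty$. For any lengths $\tau_N\ge n$, any adaptive learners, and any $g>0$,
\[
\liminf_{N\to\infty}\ \sup_{\theta'\in\Theta,\ \|\theta'-\theta\|\le\rho_N}\Pb_{\theta'}\big(N\sigma_x^2\,\cE_{\theta'}(\hat H)>g\big)\ \ge\ \Pb(\|\Lambda_\theta\|>g).
\]
For the EDKF with $\tau_N\to\infty$, the supremum converges to the right-hand side.
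\end{enumerate}
\end{theorem}
\begin{proof}Appendix~\ref{ap:t3}.\end{proof}

\begin{remark}
By Lemma~\ref{l3}, $\Omega$ is the error covariance of the best linear unbiased estimate of a set point from one infinitely long trajectory of the known system. The proof of (b) uses only the systems $\theta^V$. Hence, to first order, the EDKF does as well as a learner that is told all of $\theta$ up to a change of coordinates. Part (b) places no constraint on the offline inputs. In particular, the choice of the data-collection controller, raised in \cite[Remark~2]{hu}, cannot improve this limit.
\end{remark}

\subsection{Performance Limit for a Singular State Matrix}
Let $[\theta]$ be the set of $\theta'\in\Theta$ that share with $\theta$ the matrices $A,B,C$ and the window covariance $\Sigma_n(\Pi_0)$. We show in Appendix~\ref{ap:t4} that all members of $[\theta]$ generate the same data and have the same $L$ and $S$. Their gains $K_{\theta'}$ may differ. Define the radius
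\[
r(\theta)=\min_{\bar K\in\mathbb R^{n\times p}}\ \sup_{\theta'\in[\theta]}\|(\bar K-K_{\theta'})S^{1/2}\| .
\]

\begin{theorem}\label{th:floor}
Let $\theta\in\Theta$ and let Assumption~\ref{a4} hold.
\begin{enumerate}
\item[(a)] $r(\theta)=0$ if and only if $\det A\ne0$. If $Av=0$ and $\|v\|=1$, then
\[
r(\theta)^2\ge\frac{v^\top C^\top S^{-1}Cv}{4\,(v^\top C^\top R^{-1}Cv)^2}>0 .
\]
\item[(b)] If $0\le g<r(\theta)^2$, there are finitely many $\theta_1,\dots,\theta_q\in[\theta]$ such that
$\max_i\Pb_{\theta_i}(\cE_{\theta_i}(\hat H)>g)\ge1/q$
for every adaptive learner and all $N,\tau,\sigma_x$.
\item[(c)] There is a learner, not depending on $\theta$, such that $\cE_\theta(\hat H)\le r(\theta)^2+o_p(1)$ as $N\to\infty$ with $\sigma_x,\sigma_u$ fixed.
\end{enumerate}
\end{theorem}
\begin{proof}Appendix~\ref{ap:t4}.\end{proof}

The obstruction is that process noise in $\ker A$ affects one output sample and then disappears, exactly as measurement noise does. Because $\Pi_0$ is unknown, the first sample of an experiment does not separate the two either.

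\section{Examples}\label{s5}
The following examples are computed in closed form. No simulations are reported.

\subsection{Scalar Integrator}
Let $A=B=C=Q=R=1$, with online input $u_k=-y_k$. Then $P=(1+\sqrt5)/2$, $P_\infty=(\sqrt5-1)/2$ and $J_\infty^{-1}=\sqrt5$. The steady state variance is $2$, so $\Sigma_\star=2-P_\infty$. Theorem~\ref{th:main} gives
\[
N\sigma_x^2(P^m_\infty-P_\infty)\ \Rightarrow\ \frac{5-\sqrt5}2\Big(\Pi_0+\frac{\sqrt5-1}2\Big)\chi^2_1 .
\]

\subsection{Double Integrator with a Position Sensor}
Let $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, $B=[0;1]$, $C=[1,0]$ and $Q\succ0$. The ALS rank condition fails because $p<n$. No static output feedback is stabilizing, because $\tr(A+BK_cC)=2$ for every $K_c$. Thus \eqref{eq:old} does not apply. Theorems~\ref{th:upper} and~\ref{th:main} apply with any stabilizing linear dynamic controller online.

\subsection{Pure Delay}
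Let $A=0$ and $B=C=1$. The class $[\theta]$ consists of the triples $(Q+t,R-t,\Pi_0+t)$ with $-Q<t<R$ and $t\ge-\Pi_0$. The gain is $(Q+t)/(Q+R)$. Hence the error floor is
\[
r(\theta)^2=\frac{(R+\min\{Q,\Pi_0\})^2}{4(Q+R)} .
\]

\section{Conclusion}\label{s6}
For observable systems that are controllable from the process noise, the Kalman filter can be learned from trajectories with noisy initial states exactly when the state matrix is nonsingular. In that case, under a stabilizing linear online controller, the EDKF attains the optimal limit law of the covariance gap as $N,\tau\to\infty$. In the singular case the optimal limit is the floor $r(\theta)^2$.

Several questions remain. We have not made the constant in Theorem~\ref{th:upper} explicit, and we have not found the exact constant for bounded $\tau$. The learner in Theorem~\ref{th:floor}(c) is not claimed to be computationally efficient. Finally, long open-loop experiments on an unstable plant produce large signals, and our analysis does not model saturation or rounding.

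\section{Appendix}
We use three published inequalities.
\begin{enumerate}
\item[(F1)] \cite{ds} Let $s>0$. With probability at least $1-2e^{-s^2/2}$, all singular values of a $q\times t$ standard Gaussian matrix with $q\le t$ lie within $\sqrt q+s$ of $\sqrt t$.
\item[(F2)] (Bretagnolle--Huber; see \cite{tsybakov}.) For probability measures $\Pb,\Pb'$ and any event $\mathcal A$, we have $\Pb(\mathcal A)+\Pb'(\mathcal A^c)\ge\frac12\exp(-\mathrm{KL}(\Pb\|\Pb'))$.
\item[(F3)] (Anderson; see \cite{bogachev}.) Let $X$ be a centered, possibly degenerate, Gaussian vector in a finite-dimensional space with a seminorm $|\cdot|$. Then $\Pb(|X+a|\le t)\le\Pb(|X|\le t)$ for every vector $a$ and every $t$.
\end{enumerate}

\subsection{Proof of Proposition \ref{p1}}\label{ap:p1}
On $\Theta_0$, the norms of $G_\ell$ and $\Sigma_\ell(\Pi_0)$ are at most $c^\ell$. Polynomial factors in $\ell$ are absorbed into $c^\ell$. We use five events, each of probability at least $1-\delta/5$.

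\emph{The first window.} The matrix $\mathcal R=[\hat X_0/\sigma_x;U_0/\sigma_u]$ is standard Gaussian with $n+\ell m$ rows. By \eqref{eq:stack},
\begin{equation}\label{eq:Gerr}
\sigma_x(\hat G_\ell-G_\ell)=\text{the first $n$ columns of }\ \Sigma_\ell(\Pi_0)^{1/2}\Gamma_0\mathcal R^\dagger,
\end{equation}
where $\Gamma_0$ is standard Gaussian and independent of $\mathcal R$. Write $\Gamma_0\mathcal R^\dagger=\Gamma_1(\mathcal R\mathcal R^\top)^{-1/2}$. Then $\Gamma_1$ is standard Gaussian of size $(\ell+1)p\times(n+\ell m)$. By (F1), $\mathcal R\mathcal R^\top\succeq NI/4$ and $\|\Gamma_1\|\le c\sqrt{\ell+\lambda}$. This proves the bound on $\hat G_\ell$.

\emph{The combined states are bounded.} Taking $c$ large gives $N\ge2d$. Then $N_e\ge Nb_*/2\ge N\tau/(4\ell+4)$ and $N_e\ge N/2$. Let $X_b$ and $E_b$ collect the vectors $x_{k_b}$ and $\boldsymbol e_{k_b}$ of the $N$ experiments. Form $\bar X$ and $\bar E$ from them in the same way as $\bar Y$. Then
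\[
\bar Y=G_\ell\bar X+\cT_\ell\bar U+\bar E .
\]
By observability, $x_{k-n}=G_{n-1}^\dagger(\by_{[k-n,k-1]}-\cT_{n-1}\bu_{[k-n,k-2]}-\boldsymbol e_{k-n})$, where the window has length $n-1$. Propagating this identity for $n$ steps gives $X_b=\Psi_0\Phi_b+\Xi_b$ for $b\ge1$. Here $\Psi_0$ is a fixed matrix. Each column of $\Xi_b$ is a linear image, with norm at most $c$, of the standardized noises of one experiment at times $k_b-n,\dots,k_b-1$. Also $X_0=\Phi_0+\Xi_0$, where $\Xi_0$ holds the initial errors.

It follows that $X_bO_b=\Xi_bO_b$ for all $b$. The noises involved are disjoint for different $b$. Hence $\sum_b\|\Xi_b\|_F^2$ is at most $c$ times a chi-square variable with at most $cNb_*$ degrees of freedom. By (F1) with $q=1$,
\begin{equation}\label{eq:Xbar}
\|\bar X\|_F^2\le c(Nb_*+\lambda)\le cN_e .
\end{equation}
So $\hat\Pi=\bar X\bar X^\top/N_e$ satisfies $0\preceq\hat\Pi\preceq cI$.

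\emph{The combined inputs and noises are Gaussian.} Let $\mathcal F_b$ be generated by the set points, the initial errors, and all inputs and noises before time $k_b$. The matrices $O_b$ and $X_b$ are $\mathcal F_b$-measurable, while $(U_b,E_b)$ is independent of $\mathcal F_b$. Therefore
\[
\Upsilon_b=[U_b/\sigma_u;\ \Sigma_\ell(0)^{-1/2}E_b]\,O_b
\]
is standard Gaussian, independent of $\mathcal F_b$, and $\mathcal F_{b+1}$-measurable. So $\bar\Upsilon=[\Upsilon_0,\dots,\Upsilon_{b_*-1}]$ is standard Gaussian, and (F1) gives
\begin{equation}\label{eq:UU}
\|\bar\Upsilon\bar\Upsilon^\top/N_e-I\|\le c\sqrt{(\ell+\lambda)/N_e}.
\end{equation}
The right-hand side is at most $1/2$ once $N/(\ell+\lambda)$ is large enough.

An entry $\xi$ of $\bar X\bar\Upsilon^\top$ is a sum over $b$ of terms that are centered Gaussian given $\mathcal F_b$. The sum $\gamma$ of their conditional variances is at most $\|\bar X\|_F^2$, and $\E\exp(s\xi-s^2\gamma/2)=1$ for all real $s$. Markov's inequality gives $\Pb(|\xi|>a,\ \gamma\le\bar\gamma)\le2e^{-a^2/(2\bar\gamma)}$. By \eqref{eq:Xbar} and a union bound over the entries,
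\begin{equation}\label{eq:XU}
\|\bar X\bar\Upsilon^\top\|\le c^\ell\sqrt{N_e\lambda}.
\end{equation}

\emph{Conclusion.} Put $\bar D=G_\ell\bar X+\bar E$ and $U'=\bar U/\sigma_u$. By \eqref{eq:UU} and \eqref{eq:XU}, both $\|\bar DU'^\top\|/N_e$ and $\|\bar D\bar D^\top/N_e-\Sigma_\ell(\hat\Pi)\|$ are at most $c^\ell\sqrt{\lambda/N_e}$. Also $U'U'^\top\succeq N_eI/2$ and $\lambda\le N_e$. The remaining bound now follows from
\[
\sigma_u(\hat\cT_\ell-\cT_\ell)=\bar DU'^\top(U'U'^\top)^{-1},\qquad
N_e\hat\Sigma_\ell=\bar D\bar D^\top-\bar DU'^\top(U'U'^\top)^{-1}U'\bar D^\top .
\]

\subsection{Proofs of Lemmas \ref{l1} and \ref{l2}}\label{ap:l12}
\emph{Lemma \ref{l1}.} Let $Z_1,Z_2$ be two solutions, and put $X=Z_1-Z_2$ and $F_i=A-L_iC$. We have $AXC^\top=L_1S_1-L_2S_2$ and $CXC^\top=S_1-S_2$. Hence
\[
F_1XF_2^\top=AXA^\top-L_1S_1L_1^\top+L_2S_2L_2^\top=X .
\]
Both $F_i$ are Schur stable, so $X=0$.

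At a solution, the derivative of $Z-AZA^\top-Q_\circ+LSL^\top$ with respect to $Z$ is $X\mapsto X-FXF^\top$, which is invertible. The implicit function theorem gives openness and smoothness. The $j$-th coefficient in \eqref{eq:imp} and its first derivatives in $(A,B,C,L,K)$ decay geometrically in $j$, locally uniformly. So the filter is continuously differentiable in these five matrices for $\|\cdot\|_1$, and hence in $\mu$.

For $\mu(\theta,\Pi)$ and $Z=P-\Pi$, definition \eqref{eq:circ} gives
\[
CZC^\top+R_\circ=CPC^\top+R,\qquad AZC^\top+D_\circ=APC^\top,\qquad AZA^\top+Q_\circ=APA^\top+Q-\Pi .
\]
Thus \eqref{eq:dare} reduces to the Riccati equation for $P$. Taking $\Pi=0$ also shows that $P$ depends smoothly on $\theta$.

\emph{Lemma \ref{l2}.} Let $\cK$ be the range of $\mathcal C(\mu)$. It is $A$-invariant. So $\cK^\perp$ is $A^\top$-invariant, and it is annihilated by $B^\top$, $D_\circ^\top$ and $Q_\circ$. Let $w\ne0$ lie in the complexification of $\cK^\perp$ and satisfy $A^\top w=\alpha w$. Then
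\[
0=w^*Q_\circ w=(|\alpha|^2-1)\,w^*\Pi w+w^*Qw .
\]
Controllability of $(A,Q^{1/2})$ gives $w^*Qw>0$. Since $\Pi\succeq0$, we get $|\alpha|<1$. Thus $A^\top$ is Schur stable on $\cK^\perp$.

Equation \eqref{eq:dare} can be written as $Z=FZA^\top+Q_\circ-LD_\circ^\top$. For $w\in\cK^\perp$ it gives $Zw=F^jZ(A^\top)^jw$ for every $j$, so $Zw=0$. Then $SL^\top w=(CZA^\top+D_\circ^\top)w=0$. Hence the ranges of $Z$, $L$ and $B$ lie in $\cK$. So does the range of $K=A^{-1}L$, because $A\cK=\cK$.

Suppose now that $\Delta\,\mathcal C(\mu)=0$. The matrices $A_t,C_t$ of $\mu+t\Delta$ agree with $A,C$ on $\cK$. So $A_tZ=AZ$, $C_tZ=CZ$ and $A_tK=L$. For small $t$, the model $\mu+t\Delta$ therefore has the same $Z,L,S,K$ as $\mu$. The state $s_k$ of \eqref{eq:kf} stays in $\cK$, so $H(\mu+t\Delta)=H(\mu)$. Consequently the derivative $\mathrm DH(\mu)\Delta$ is zero whenever $\Delta\,\mathcal C(\mu)=0$.

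If the lemma were false, there would be $\mu_j$, $\|\Delta_j\|\le a$ and $t_j\to0$ with $\Delta_j\mathcal C(\mu_j)\to0$ and $\|H(\mu_j+t_j\Delta_j)-H(\mu_j)\|_1>\epsilon t_j$. Along a subsequence, $\mu_j\to\mu=\mu(\theta,\Pi)$ with $\theta\in\Theta_*$, and $\Delta_j\to\Delta$ with $\Delta\,\mathcal C(\mu)=0$. Continuous differentiability gives $\|\mathrm DH(\mu)\Delta\|_1\ge\epsilon$, a contradiction.

\subsection{Proofs of Lemmas \ref{l3} and \ref{l4}}\label{ap:l34}
\emph{Lemma \ref{l3}.} Let $\Psi$ be the unit lower triangular matrix that maps $\by_{[0,h]}$ to $[z_0;\dots;z_h]$ in \eqref{eq:kf} when $u=0$. The outputs $y_k=CA^kx$ give $z_k=CF^kx$, so $\Psi G_h=[C;CF;\dots;CF^h]$. If $x_0\sim\cN(0,P)$, the $z_k$ are the innovations, so $\Psi\Sigma_h(P)\Psi^\top=I\otimes S$. Hence $G_h^\top\Sigma_h(P)^{-1}G_h=J_h$.

Put $W_h=J_h^{-1}G_h^\top\Sigma_h(P)^{-1}$. Then $W_hG_h=I$ and
\[
\Sigma_h(\Pi)W_h^\top=\Sigma_h(P)W_h^\top+G_h(\Pi-P)=G_h\Omega_h(\Pi).
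\]
Multiplying on the left by $G_h^\top\Sigma_h(\Pi)^{-1}$, by $W_h$, and by $\Sigma_h(\Pi)^{-1}$ gives the three identities. Monotonicity and locally uniform convergence follow from the series for $J_h$.

It remains to prove $\Omega\succ0$. Write $\Sigma_h(0)=\mathcal D\mathcal D^\top$, where $\mathcal D$ maps the standardized noises to the outputs. By controllability, a standardized process noise of norm at most $c\|x\|$ steers any state $x$ to zero in $n$ steps. Since $R\succ0$, a standardized measurement noise of norm at most $c\|x\|$ cancels the first $n$ outputs, and all later outputs vanish. So $G_hx=\mathcal Dw$ for some $w$ with $\|w\|\le c\|x\|$. Then $x^\top\Omega_h(0)^{-1}x\le\|w\|^2$, which gives $\Omega_h(\Pi_0)\succeq\Omega_h(0)\succeq c^{-2}I$ for every $h$.

\emph{Lemma \ref{l4}.} Let $\bar x_k$ be the conditional mean of $x_k$ given $\by_{[0,k]}$ and the seed. For causal inputs it is computed by the time-varying Kalman filter, whose error covariance $P_{k|k}$ tends to $P_\infty$ \cite{am}. By orthogonality, every filter satisfies
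\[
P^m_{k|k}=P_{k|k}+\E(\hat x_{k|k}-\bar x_k)(\hat x_{k|k}-\bar x_k)^\top .
\]
For $H_\theta$, the error obeys a stable recursion that does not involve the input, and the left-hand side tends to $P_\infty$. Hence $(H_\theta*\zeta)_k-\bar x_k\to0$ in mean square.

For general $H$, put $e_k=((H-H_\theta)*\zeta)_k$. Minkowski's inequality gives $\E\|e_k\|^2\le M\|H-H_\theta\|_1^2$. It follows that $P^m_{k|k}-P_\infty-\E e_ke_k^\top\to0$, which proves the first claim. Under Assumption~\ref{a4}, each matrix $\E\zeta_{k-i}\zeta_{k-j}^\top$ converges as $k\to\infty$. Dominated convergence then gives the second claim.

\subsection{Proofs of Theorems \ref{th:upper} and \ref{th:lower}}\label{ap:t12}
\emph{Theorem \ref{th:upper}.} Work on the event of Proposition~\ref{p1} with $\ell=n$. The least singular value of $G_{n-1}$ is bounded below on $\Theta_0$. So $\|W^0-G_{n-1}^\dagger\|\le c\varepsilon$ for small $\varepsilon$. At the exact values $(G_n,\cT_n,\Sigma_n(\hat\Pi))$, step 1) returns $\mu(\theta,\hat\Pi)$, by \eqref{eq:exact} with $V=I$. Therefore
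\begin{equation}\label{eq:first}
\|\hat\mu-\mu(\theta,\hat\Pi)\|\le c\varepsilon .
\end{equation}
This step does not use $\det A\neq0$.

The models $\mu(\theta,\Pi)$ with $\theta\in\Theta_0$ and $0\preceq\Pi\preceq cI$ form a compact set. By Lemma~\ref{l1}, $H(\cdot)$ is defined and has a bounded derivative within a fixed distance of this set. Hence $\|H(\hat\mu)-H_\theta\|_1\le c\varepsilon$, and Lemma~\ref{l4} completes the proof.

\emph{A reduction for adaptive learners.} Put $\tilde\by^i=\by^i_{[0,\tau]}-\cT_\tau\bu^i_{[0,\tau-1]}$. By \eqref{eq:stack}, these vectors do not depend on the inputs. Given the set points and the learner's random seed, they are independent, with
\begin{equation}\label{eq:free}
\tilde\by^i\sim\cN\big(G_\tau\hat x_{i,0},\ \Sigma_\tau(\Pi_0)\big).
\end{equation}
Since $\cT_\tau$ is strictly block lower triangular, all inputs and outputs can be rebuilt recursively from $\hat X_0$, the $\tilde\by^i$, the seed and $\cT_\tau$. Thus, on any family of systems with a common $\cT_\tau$, the filter $\hat H$ is one fixed function of $\hat X_0$, the $\tilde\by^i$ and the seed.

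\emph{Theorem \ref{th:lower}.} For each $\mathcal I\in\{N\sigma_x^2,\ N\tau,\ N\tau\sigma_u^2\}$ we give a smooth curve $\theta_t\in\Theta$ with $\theta_0=\theta$ such that, for small $t>0$,
\begin{equation}\label{eq:curve}
\mathrm{KL}(\Pb_\theta\|\Pb_{\theta_t})\le c_1t^2\mathcal I,\qquad\|H_{\theta_t,0}-H_{\theta,0}\|_F\ge t/c_1 .
\end{equation}
The constant $c_1$ and the range of $t$ depend only on $\theta$.
\begin{enumerate}
\item Take $\theta_t=\theta^V$ with $V=(1+t)^{-1}I$. This multiplies $G_\tau$ by $1+t$ and leaves $\cT_\tau$ and $\Sigma_\tau(\Pi_0)$ unchanged. By \eqref{eq:free} and Lemma~\ref{l3}, the divergence is at most $\frac12t^2N\sigma_x^2\tr(\Omega^{-1})$. The gain becomes $K/(1+t)$, and $K\ne0$ because $P\succ0$ and $C\neq0$.
\item Replace $Q$ by $(1+t)Q$. Revealing the states can only increase the divergence. The chain rule then bounds it by $N\tau\,\mathrm{KL}(\cN(0,Q)\|\cN(0,(1+t)Q))\le nN\tau t^2/4$. At $t=0$ we have $\dot P=\sum_{j\ge0}F^jQ(F^j)^\top$. Since $(F,C)$ is observable and $Q\ne0$, we get $\dot S=C\dot PC^\top\ne0$. Differentiating $CK=I-RS^{-1}$ shows that $\dot K\ne0$.
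\item Replace $B$ by $B+tQ^{1/2}B_1$, where $\|B_1\|=1$ and $Q^{1/2}B_1\ne0$. After the states are revealed, each transition contributes at most $t^2\|u_{i,k}\|^2/2$. So the divergence is at most $mN\tau\sigma_u^2t^2/2$. The coefficient $(I-KC)B$ changes by $t(I-KC)Q^{1/2}B_1$. This is nonzero, because $\det(I-KC)=\det(RS^{-1})\neq0$.
\end{enumerate}

Choose the smallest $\mathcal I$, so that $\varepsilon^2/3\le\lambda/\mathcal I\le\varepsilon^2$. Put $t^2=\lambda/(3c_1\mathcal I)$ and $\theta'=\theta_t$. For $\vartheta$ near $\theta$, the online loop is stable and the spectral density of $\zeta$ is uniformly positive definite. Lemma~\ref{l4} and Parseval's identity then give
\[
\cE_\vartheta(H)\ge n^{-1}\tr\mathcal Q_\vartheta(H-H_\vartheta)\ge\|H_0-H_{\vartheta,0}\|_F^2/c .
\]
Let $\mathcal A$ be the event $\|\hat H_0-H_{\theta,0}\|_F\ge t/(2c_1)$. By \eqref{eq:curve}, $\cE_\theta(\hat H)\ge\varepsilon^2/c$ on $\mathcal A$, and $\cE_{\theta'}(\hat H)\ge\varepsilon^2/c$ on $\mathcal A^c$. By (F2) and $\delta\le1/8$,
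\[
\Pb_\theta(\mathcal A)+\Pb_{\theta'}(\mathcal A^c)\ge\tfrac12\delta^{1/3}\ge2\delta .
\]

\subsection{Proof of Theorem \ref{th:main}}\label{ap:t3}
\emph{Part (a).} Apart from the limits $\Omega$ and $\Sigma_\star$, all system quantities refer to $\theta_N$, which eventually lies in a compact subset of $\Theta_*$. Let $h$ and $\ell$ be as in step 2). For every fixed $c$ we have $c^\ell=\min(N,\tau)^{o(1)}$, and eventually $\ell\le\tau$. Let $\hat\Pi$ be the matrix of Proposition~\ref{p1} for the length $\ell$. Then $\hat\Pi\preceq cI$ with probability tending to one.

\emph{Step 1: the coordinates.} By Lemma~\ref{l3}, the formula for $\hat W$ returns $W_h$ when evaluated at $(G_h,\Sigma_h(\hat\Pi))$. The two inverses in that formula are bounded uniformly in $h$, because $\Sigma_h(\hat\Pi)\succeq I\otimes R$ and $\Omega_h(\hat\Pi)\preceq\hat\Pi+J_{n-1}^{-1}$. The other factors have norm at most $c^\ell$. Proposition~\ref{p1}, used for the lengths $h$ and $\ell$, therefore gives $\hat W-W_h=O_p(c^\ell N^{-1/2})$. Put $V=\hat WG_h$. Since $\hat W\hat G_h=I$,
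\[
I-V=\hat W(\hat G_h-G_h)=W_h(\hat G_h-G_h)+O_p(c^\ell/N).
\]
Apply \eqref{eq:Gerr} with length $h$, together with Lemma~\ref{l3}. Given $\mathcal R$, the matrix $\sigma_xW_h(\hat G_h-G_h)$ has the law of $\Omega_h(\Pi_0)^{1/2}\Gamma\mathcal S^{1/2}$, where $\mathcal S$ is the leading $n\times n$ block of $(\mathcal R\mathcal R^\top)^{-1}$. As $h=o(N)$, (F1) gives $N\mathcal S\to I$ in probability. Hence
\begin{equation}\label{eq:V}
\sigma_x\sqrt N\,(I-V)\Rightarrow\Omega^{1/2}\Gamma .
\end{equation}

\emph{Step 2: the model in these coordinates.} Let $\mu'=(A',C',\cB',R_\circ)=\mu(\theta_N^V,V\hat\Pi V^\top)$. Identity \eqref{eq:exact} is algebraic, so it holds for the random weight $\hat W$. Put $\eta=c^\ell(N\tau)^{-1/2}$. By Proposition~\ref{p1}, the matrices computed in step 2) satisfy
\[
\cX_j=A'^j\cB'+O_p(\eta),\qquad\cY_j=C'A'^j\cB'+O_p(\eta)\quad(0\le j\le n),\qquad[\hat\Sigma_\ell]_{00}=R_\circ+O_p(\eta).
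\]
Note that $\eta^2=o(\tau^{-1/2}/N)$. By \eqref{eq:first} and \eqref{eq:V}, $[\hat A;\hat C]-[A';C']=O_p(N^{-1/2})$. So the value of \eqref{eq:ridge} at $X=[A';C']$ is $O_p(\tau^{-1/2}/N)$, and its value at the minimizer is no larger.

Put $\Delta=[\tilde A;\tilde C]-[A';C']$. The penalty term in \eqref{eq:ridge} gives $\Delta=O_p(N^{-1/2})$. Subtracting the residuals at the two points gives $\Delta\cX_j=O_p(\tau^{-1/4}N^{-1/2})$ for $j<n$. Therefore
\[
\Delta=O_p(N^{-1/2}),\qquad\Delta\,\mathcal C(\mu')=o_p(N^{-1/2}),\qquad\tilde\mu-(\mu'+\Delta)=o_p(N^{-1/2}).
\]

\emph{Step 3: the filter.} With probability tending to one, $\|V-I\|\le1/2$ and $\mu'$ lies in a fixed family of the kind considered in Lemma~\ref{l2}. Apply that lemma with $t=N^{-1/2}$ and direction $\sqrt N\Delta$. Use Lemma~\ref{l1} for the remaining $o_p(N^{-1/2})$ perturbation. In the norm $\|\cdot\|_1$ this gives
\[
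H(\tilde\mu)=H(\mu')+o_p(N^{-1/2})=VH_{\theta_N}+o_p(N^{-1/2}).
\]
Near $\theta$ the online loop is stable, so the quadratic maps $\mathcal Q_{\theta_N}$ are uniformly bounded for $\|\cdot\|_1$. Also $\mathcal Q_{\theta_N}(H_{\theta_N})\to\Sigma_\star$, by continuity of solutions of Lyapunov equations. Lemma~\ref{l4} yields
\[
P^m_\infty-P_\infty=(V-I)\,\mathcal Q_{\theta_N}(H_{\theta_N})\,(V-I)^\top+o_p(1/N).
\]
Together with \eqref{eq:V}, this proves (a).

\emph{Part (b).} We follow the Gaussian-prior argument behind the H\'ajek--Le~Cam theorem \cite{vdv}. Fix $a>0$ and draw an $n\times n$ matrix $D$ with the law of $a\Omega^{1/2}\Gamma$. Let the true system be
\[
\theta'=\theta^V,\qquad V^{-1}=I+D/(\sigma_x\sqrt N).
\]
The inverse exists almost surely, and $\|\theta'-\theta\|\le\rho_N$ with probability tending to one. All these systems share $\cT_\tau$, $\Sigma_\tau(\Pi_0)$ and the steady law of $\zeta$. The matrix $G_\tau$ becomes $G_\tau V^{-1}$.

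The function $|H|=\|\mathcal Q_\theta(H)\|^{1/2}$ is a seminorm on filters, and $|DH_\theta|^2=\|D\Sigma_\star D^\top\|$. Put $H'=\sigma_x\sqrt N(\hat H-H_\theta)$. By Lemma~\ref{l4},
\begin{equation}\label{eq:loss}
\big(N\sigma_x^2\,\cE_{\theta'}(\hat H)\big)^{1/2}=\sigma_x\sqrt N\,|\hat H-VH_\theta|=|H'+DH_\theta|+o_p(1).
\end{equation}

Condition on $\hat X_0$, the $\tilde\by^i$ and the seed. This fixes $H'$. Model \eqref{eq:free} is linear and Gaussian in $D$. By Lemma~\ref{l3}, the posterior law of $\operatorname{vec}D$ is Gaussian with precision
\[
a^{-2}I\otimes\Omega^{-1}+\frac{\hat X_0\hat X_0^\top}{N\sigma_x^2}\otimes\Omega_\tau(\Pi_0)^{-1}.
\]
With probability tending to one, $\hat X_0\hat X_0^\top\preceq(1+a^{-2})N\sigma_x^2I$. Since $\Omega_\tau(\Pi_0)\succeq\Omega$, the posterior covariance is then at least $\kappa^2I\otimes\Omega$, where $\kappa^2=(1+2a^{-2})^{-1}$. On this event, the posterior law of $D$ is that of $\kappa\Omega^{1/2}\Gamma+D_1$ with $D_1$ independent of $\Gamma$.

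Condition also on $D_1$. Apply (F3) in the finite-dimensional space spanned by $H'$ and the filters $XH_\theta$, $X\in\mathbb R^{n\times n}$. For every $g'>g$, this gives
\[
\Pb\big(|H'+DH_\theta|^2>g'\big)\ge\Pb\big(\kappa^2\|\Lambda_\theta\|>g'\big)-o(1).
\]
The supremum in (b) is at least the average over the prior, up to $o(1)$. By \eqref{eq:loss}, its lower limit is therefore at least $\Pb(\kappa^2\|\Lambda_\theta\|>g')$. Letting $g'\downarrow g$ and $a\to\infty$ proves the inequality.

Finally, $\Sigma_\star\succeq KSK^\top\ne0$. So $\|\Lambda_\theta\|^{1/2}$ is a nonzero seminorm of $\Gamma$, and its law has no atoms. Part (a), applied to parameters $\theta_N$ that nearly attain the supremum, gives the last assertion.

\subsection{Proof of Theorem \ref{th:floor}}\label{ap:t4}
By \eqref{eq:disp} and observability, $\Sigma_n(\Pi_0)$ determines the triple \eqref{eq:circ} at $\Pi=\Pi_0$. Conversely, this triple determines $\Sigma_\tau(\Pi_0)$ for every $\tau$. Thus $[\theta]$ is the set of parameters with the same model $\mu(\theta,\Pi_0)$. By \eqref{eq:free}, the law of $\hat H$ is the same for all members of $[\theta]$, for every adaptive learner. By Lemma~\ref{l1}, so are $P-\Pi_0$, $L$ and $S$.

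The matrix $[A;C]$ has full column rank. Since $AK=L$ and $CK=I-RS^{-1}$, a member $\theta'$ with measurement covariance $R'$ has the gain
\begin{equation}\label{eq:KR}
K_{\theta'}=\mathsf K(R'),\qquad\text{where }\ \mathsf K(R')=[A;C]^\dagger[L;\ I-R'S^{-1}].
\end{equation}
As $0\prec R'\preceq S$, these gains are bounded, and the minimum that defines $r(\theta)$ exists.

\emph{Part (a).} If $\det A\ne0$, then $K_{\theta'}=A^{-1}L$ on $[\theta]$, so $r(\theta)=0$. Now let $Av=0$ and $\|v\|=1$. Observability gives $Cv\neq0$. For $0\le t<t_*=(v^\top C^\top R^{-1}Cv)^{-1}$, put
\[
\theta_t=(A,\,B,\,C,\ Q+tvv^\top,\ R-tCvv^\top C^\top,\ \Pi_0+tvv^\top)\in\Theta .
\]
This leaves \eqref{eq:circ} unchanged. Hence $\theta_t\in[\theta]$, and its Riccati solution is $P+tvv^\top$. Its gain is $K+tv(Cv)^\top S^{-1}$. The triangle inequality gives $2r(\theta)\ge t\|S^{-1/2}Cv\|$. Now let $t\uparrow t_*$.

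\emph{Part (b).} Let $K_H$ be the coefficient of $y_k$ in $(H*\zeta)_k$. In steady state under $\theta'\in[\theta]$, the innovation $z_k$ has covariance $S$ and is uncorrelated with all earlier outputs and inputs. The signal $((H-H_{\theta'})*\zeta)_k$ equals $(K_H-K_{\theta'})z_k$ plus a linear function of those earlier data. By Lemma~\ref{l4},
\[
\cE_{\theta'}(H)\ge\|(K_H-K_{\theta'})S^{1/2}\|^2 .
\]
Since $g<r(\theta)^2$, the compact balls $\{\bar K:\|(\bar K-K_{\theta'})S^{1/2}\|^2\le g\}$, $\theta'\in[\theta]$, have empty intersection. So do finitely many of them, say those of $\theta_1,\dots,\theta_q$. Every filter then has $\cE_{\theta_i}(H)>g$ for some $i$. The law of $\hat H$ does not depend on $i$, so one of these $q$ events has probability at least $1/q$.

\emph{Part (c).} Take $\hat A,\hat B,\hat C,\hat L,\hat S$ from the first model $\hat\mu$. They are consistent, by \eqref{eq:first} and Lemma~\ref{l1}, and the errors in $\hat A$ and $\hat C$ are $O_p(N^{-1/2})$. Let $\hat{\mathsf K}(\cdot)$ be the map \eqref{eq:KR} formed with these estimates. Let $\hat\Sigma^0$ be the sample covariance of the residuals of regression \eqref{eq:G} with $\ell=n$. The residual sum of squares is Wishart with $N-n-nm$ degrees of freedom, so $\hat\Sigma^0=\Sigma_n(\Pi_0)+O_p(N^{-1/2})$.

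Let $\mathcal U_N$ be the set of positive semidefinite triples $(\Pi',Q',R')$ whose window covariance $\Sigma'$ of length $n$, formed with $\hat A$ and $\hat C$, satisfies $\|\Sigma'-\hat\Sigma^0\|\le N^{-1/4}$. Let $\hat K$ be the minimizer, of least Frobenius norm, of
\[
f_N(\bar K)=\max_{(\Pi',Q',R')\in\mathcal U_N}\|(\bar K-\hat{\mathsf K}(R'))\hat S^{1/2}\| .
\]
The learner runs \eqref{eq:kf} with $(\hat A,\hat B,\hat C,\hat L,\hat K)$.

With probability tending to one, $\mathcal U_N$ contains the true triple. It also lies in a fixed compact set. Indeed, if $G'$ is the observability matrix of $(\hat A,\hat C)$, then $\Sigma'\succeq I\otimes R'$, $[\Sigma']_{0:n-1,\,0:n-1}\succeq G'\Pi'G'^\top$ and $[\Sigma']_{1:n,\,1:n}\succeq G'Q'G'^\top$.

Every subsequence has a further subsequence along which, almost surely, the estimates converge and these two properties eventually hold. Along it, any limit of points of $\mathcal U_N$ is a positive semidefinite triple whose window covariance, formed with $A$ and $C$, equals $\Sigma_n(\Pi_0)$. The window covariance is linear in the triple. So every proper convex combination of such a limit with the true triple defines a member of $[\theta]$.

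Let $\bar K$ attain $r(\theta)$. By the preceding paragraph and \eqref{eq:KR}, $f_N(\bar K)\le r(\theta)+o_p(1)$. With probability tending to one, $\|(\hat K-\hat{\mathsf K}(R))\hat S^{1/2}\|\le f_N(\hat K)\le f_N(\bar K)$. Hence $\hat K=O_p(1)$ and
\[
\|(\hat K-K)S^{1/2}\|\le r(\theta)+o_p(1).
\]
The learned filter is within $o_p(1)$, in $\|\cdot\|_1$, of \eqref{eq:kf} run with $(A,B,C,L,\hat K)$. The output of that filter differs from the optimal one by $(\hat K-K)z_k$. By Lemma~\ref{l4}, its gap is $\|(\hat K-K)S^{1/2}\|^2$. This proves (c).

\end{document}
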